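# The Strength of Weak Learnability for Strongly Mixing Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting rests on Schapire's theorem that weak and strong learnability coincide. The theorem extends to stationary β-mixing data through a coupling with an independent sample. We determine what happens under strong (α-) mixing, where no such coupling is available. Labels are binary and noiseless, and guarantees must hold uniformly over all stationary processes with a given mixing rate. The answer depends on how error is measured.

For one-step-ahead forecasting, the equivalence holds at every mixing rate. We give a black-box booster that works on blocks of geometrically growing length and needs no mixing coefficient as input. For a fixed weak forecaster and a rate that decays at least polynomially, its error decays polynomially in the sample size.

For the error on an independent draw from the stationary distribution, the equivalence fails at every level of accuracy. For each $\varepsilon^*\in(0,1/2)$ we construct a countable concept class whose minimax error converges to exactly $\varepsilon^*$, at every rate that decays no faster than geometrically. The lower bound applies to all learning algorithms and uses only finite reversible Markov chains with spectral gap close to one.

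## 1 Introduction

A risk model is fitted to one stretch of market history. It may then be asked to predict the next observation, or to perform well in a market state drawn afresh from the long-run distribution. For independent data these two tasks are identical, and for β-mixing data they are learnable for the same concept classes. This paper shows that under strong mixing they give opposite answers to the founding question of boosting.

That question, due to Kearns and Valiant [16], asks whether a learner that slightly beats random guessing implies one with arbitrarily small error. Schapire [21] proved that it does for independent data, and AdaBoost [12] made the construction practical. Under β-mixing, well-separated observations can be coupled with independent ones, and much of the theory carries over [24, 15, 18, 13].

Alagbe, Bamogo and Beaulac [2] build on this foundation to design BlockBoost, which reweights blocks of consecutive observations. They leave open how to choose the block size without knowing the mixing coefficients, whether weights should be equal within a block, and whether β-mixing can be relaxed. The last point already arises in their application, since their kernel estimator of Value at Risk assumes α-mixing. Behind these problems lies a more basic one: once the coupling is gone, does weak learnability still imply strong learnability?

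The existing literature approaches this question from several sides. Guarantees under α-mixing are known for particular methods, such as support vector machines [22]. Adams and Nobel [1] proved uniform convergence for countable VC classes along each ergodic process, with no sample size that is uniform over processes. For arbitrary processes, Dawid and Tewari [10] showed that learnability is equivalent to online learnability. Online boosters [9, 4, 20] accept adversarial data, but they need a weak learner with a guarantee on adversarial data. Kalai and Servedio [14] found limits to boosting under label noise, which concern efficient black-box algorithms. To our knowledge, the equivalence itself has not been settled under α-mixing.

We settle it for both tasks, for noiseless binary labels and guarantees that are uniform over the stationary processes with a given mixing rate.

First, **weak forecasting implies strong forecasting** at every rate (Theorem 3.1). The booster draws one weighted representative from each block and lengthens the blocks at every round. The theorem does not reduce to a known characterization: some classes of finite VC dimension cannot be forecast, and some forecastable classes are not online learnable (Proposition 3.6).

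Second, **weak generalization does not imply strong generalization** (Theorem 4.1). At every rate that decays no faster than geometrically, each number in $(0,1/2)$ is the limiting minimax error of some class. For example, one class can be learned with expected accuracy 99.9% from every such process, while no algorithm and no sample size guarantee 99.99%.

Section 2 gives the definitions, and Sections 3 and 4 present the two results. The longer proofs are in Appendix A.

## 2 Background and Preliminaries

### 2.1 Measures of dependence

Let $X=(X_t)_{t\in\mathbb Z}$ be a strictly stationary process in a standard Borel space $\mathcal X$, with marginal $\mu$. Its strong mixing coefficients are

$$\alpha_X(k)=\sup|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|,\qquad A\in\sigma(X_t,\,t\le0),\quad B\in\sigma(X_t,\,t\ge k).$$

A *rate* is a positive nonincreasing sequence $a(k)\to0$. We write $\mathcal M(a)$ for the stationary processes with $\alpha_X(k)\le a(k)$ for all $k\ge1$.

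We use two standard facts; see Bradley [5] for background. Adjoining an independent i.i.d. sequence of random seeds to $X$ leaves $\alpha_X$ unchanged, as one sees by conditioning on the seeds. Also, if $f$ and $g$ are measurable for the two σ-fields above and take values in an interval of length $b$, then integration over level sets gives

$$|\operatorname{Cov}(f,g)|\le b^2\alpha_X(k).\tag{2.1}$$

### 2.2 Weak and strong learnability for time series

Let $\mathcal C$ be a class of measurable functions $c:\mathcal X\to\{-1,+1\}$, and put $Y_t=c(X_t)$. A *learner* maps $(X_t,Y_t)_{t=1}^T$ to a hypothesis $h:\mathcal X\to\{-1,+1\}$. It may be randomized, and $h$ need not belong to $\mathcal C$.

**Definition 2.1.** The *forecasting risk* of a learner is $\mathbb P(h(X_{T+1})\ne Y_{T+1})$. Its *stationary risk* is $\mathbb P(h(X')\ne c(X'))$, where $X'\sim\mu$ is independent of everything else. Taking the supremum over $c\in\mathcal C$ and $X\in\mathcal M(a)$, and then the infimum over learners, gives the minimax risks $\mathsf F_T(\mathcal C,a)$ and $\mathsf S_T(\mathcal C,a)$.

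Both are at most $1/2$ and nonincreasing in $T$. We denote their limits by $\mathsf F_\infty$ and $\mathsf S_\infty$.

**Definition 2.2.** For either risk, $\mathcal C$ is *weakly learnable* if the limit is less than $1/2$, and *strongly learnable* if it is zero.

By Markov's inequality, $\mathsf S_\infty<1/2$ gives a weak PAC learner in the usual sense [2, Definition 2.2]. A strong PAC learner forces $\mathsf S_\infty=0$. Our separation therefore also applies to the PAC definitions.

### 2.3 Two consequences of strong mixing

Put $\omega(n)^2=n^{-1}\big(1+2\sum_{k=1}^na(k)\big)$, so that $\omega(n)\to0$.

**Lemma 2.3.** *Let $X\in\mathcal M(a)$, and let $\hat\mu$ be the empirical measure of $n$ consecutive observations. For each fixed set $E$, $\mathbb E|\hat\mu(E)-\mu(E)|\le\omega(n)$. For each measurable $g:\mathcal X\to\mathbb R$ and $\theta\in(0,1)$,*

$$\mathbb E\sup_{I\text{ interval}}|\hat\mu(g\in I)-\mu(g\in I)|\le2\theta+(2/\theta+1)\,\omega(n).$$

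*Proof.* The first claim is the variance bound given by (2.1). For the second, choose at most $1/\theta$ quantiles of $g(X_0)$ so that each complementary open interval has probability at most $\theta$. These points and intervals form at most $2/\theta+1$ cells. Every interval lies between two unions of cells whose probabilities differ by at most $2\theta$. Apply the first claim to each cell. □

**Lemma 2.4.** *Let $U$ be a function of $(X_t)_{t\le0}$ and $U'$ a function of $(X_t)_{t\ge k}$. Suppose that each is either undefined or takes a value in a given finite set. Then*

$$\mathbb P(U,U'\text{ are defined and equal})\le\max_u\mathbb P(U=u)+4\alpha_X(k).$$

*Proof.* Give the values independent uniform signs $\sigma(u)$, and give "undefined" the value $0$. The left side is the average over $\sigma$ of $\mathbb E[\sigma(U)\sigma(U')]$. By (2.1), this is at most $\sum_u\mathbb P(U=u)\mathbb P(U'=u)+4\alpha_X(k)$. □

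## 3 Boosting for One-Step-Ahead Prediction

Suppose that WeakLearn uses $n_0\ge1$ examples and has forecasting risk at most $1/2-\gamma$ for all $c\in\mathcal C$ and $X\in\mathcal M(a)$, where $0<\gamma\le1/2$. We assume nothing about the complexity of its hypotheses.

### 3.1 Boosting with growing blocks

WeakLearn promises nothing unless its input is a stationary mixing series. Boosting by filtering [21, 11] selects examples according to the mistakes of earlier hypotheses, and a hypothesis that is reused indefinitely creates dependence at all lags. We therefore recompute every weak forecast from a moving window, and we space the selected examples farther apart than the windows of the previous round.

As in [2], the series is cut into blocks. Here, however, all blocks count equally, and the reweighting takes place inside each block. Set

$$R=\left\lceil\frac{20(4n_0+5)}{\gamma^2}\right\rceil,\qquad\kappa=\frac{\gamma^2}{4\log R}.$$

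**Algorithm 1** Boosting with growing blocks

**Require:** $T\ge4$ labelled examples, the next input, WeakLearn, $n_0$ and $\gamma$.

1. Put $\tau=\lfloor\sqrt T/2\rfloor$ and $M=\lfloor\log T/(2\log R)\rfloor$. Keep the observations at times $T+1+\tau t$ and index them by $t=-2R^M,\dots,0$. The label to be predicted is now $Y_0$.
2. Set $f_0(t)=0$. Throughout, $w_m(t)=\exp(-\gamma Y_tf_m(t))$.
3. For $m=1,\dots,M$, put $L=R^{m-1}$. For each $t$ with $R^m-2R^M\le t\le0$, use fresh randomness to do the following.
   - Draw $s$ uniformly from $\{t-L+1,\dots,t\}$, and form the blocks $B_i=[s+2iL,\,s+(2i+1)L)$.
   - From each of $B_{-n_0},\dots,B_{-1}$, draw one example with probability proportional to $w_{m-1}$.
   - Run WeakLearn on these examples in time order, and let $h_m(t)$ be its prediction at $X_t$.
   - Set $f_m(t)=f_{m-1}(t)+h_m(t)$.
4. Draw $u$ uniformly from $\{0,\dots,R^M-1\}$. Starting at time $-u$, run randomized exponential weights, tuned to horizon $R^M$, on the experts $\operatorname{sgn}f_0,\dots,\operatorname{sgn}f_M$, with $\operatorname{sgn}0=+1$. Output its prediction at time $0$.

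**Theorem 3.1 (Weak forecasting implies strong forecasting).** *Under the assumption on WeakLearn above, for every $T\ge4$, $c\in\mathcal C$ and $X\in\mathcal M(a)$, the forecasting risk of Algorithm 1 is at most*

$$3T^{-\kappa}+2\,\alpha_X\big(\lfloor\sqrt T/2\rfloor\big)^{\gamma/8}.$$

*The algorithm calls WeakLearn at most $\sqrt T\log T$ times.*

### 3.2 Analysis

For the analysis, run step 3 at all times $t\in\mathbb Z$ of the thinned series, so that every sequence it produces is stationary. Write $\delta=\alpha_X(\tau)$ and $\zeta_m=\mathbb Ew_m(t)$. Let $\bar w_m$ be the average of $w_m$ over $[0,R^m)$.

The first lemma shows that the total weight of a block is concentrated. This is why the blocks may count equally.

**Lemma 3.2.** *If $\delta e^{4\gamma m}\le\gamma^2/2$, then $\operatorname{Var}(\bar w_m)\le\gamma^2\zeta_m^2$.*

The second recovers the decrease of the exponential loss that drives AdaBoost [12].

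**Lemma 3.3.** *If $\delta e^{4\gamma m}\le\gamma^2/2$, then $\zeta_{m+1}\le(1-\gamma^2/2)\zeta_m$.*

*Proof.* See Appendix A.1 for both lemmas and for Theorem 3.1. □

Thus the unknown dependence affects only the number of useful rounds, and step 4 adapts to that number.

### 3.3 Consequences

**Corollary 3.4 (Zero–one law).** *For every class $\mathcal C$ and every rate $a$, $\mathsf F_\infty(\mathcal C,a)\in\{0,1/2\}$.*

This is immediate from Theorem 3.1. The next statement shows that all subexponential rates, including all polynomial ones, define the same forecastable classes.

**Corollary 3.5.** *Suppose that $e^{qk}a(k)\to\infty$ for every $q>0$. If $\mathsf F_\infty(\mathcal C,a)<1/2$, then $\mathsf F_\infty(\mathcal C,a')=0$ for every rate $a'$.*

Neither the VC dimension nor the Littlestone dimension decides which alternative of Corollary 3.4 holds.

**Proposition 3.6.** *Thresholds on $\mathbb R$, which have infinite Littlestone dimension, have $\mathsf F_\infty=0$ at every rate. Some class of VC dimension at most $3$ has $\mathsf F_\infty=1/2$ at every rate satisfying $a(k)\ge b^k$ for some $b>0$ and all $k$.*

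*Proof.* See Appendix A.4 for Corollary 3.5 and Proposition 3.6. □

## 4 Failure of Boosting for the Stationary Risk

**Theorem 4.1 (Weak generalization does not imply strong generalization).** *For every $\varepsilon^*\in(0,1/2)$ there is a countable class $\mathcal C$ on a countable domain with the following property. If the rate $a$ satisfies $a(k)\ge b^k$ for some $b>0$ and all $k$, then*

$$\mathsf S_\infty(\mathcal C,a)=\varepsilon^*.$$

*The upper bound holds at every rate. For each $b>0$, the lower bound holds already for stationary finite reversible Markov chains whose nontrivial eigenvalues have modulus at most $b$.*

In the hard instances, the sample walks along a path in a large graph and the test point falls far away. Together they reveal a set of vertices, the *report* of the test point. All positive points give the same report, while negative points give reports that look random.

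For some test points the report leaves the label ambiguous. With independent data, one would concentrate the distribution on the ambiguous points and make weak learning impossible. Here, doing so causes the common report to cover an unusually large share of the sample, which identifies the positive points.

### 4.1 The concept class

Put $p=\varepsilon^*/(1-\varepsilon^*)$. Given an integer $K$, call a measure on a finite set *diffuse* if its total mass is at most $1$ and its atoms are at most $1/K$.

**Lemma 4.2.** *For each integer $N\ge2$ there are a $D$-regular graph with vertex set $V$ and an integer $K\ge2N$ such that:*

*(G1) $D\ge N$, $|V|\ge D^{N+2}$, the girth is at least $20N^2\log(2K)$, and the nontrivial eigenvalues of simple random walk have modulus at most $2/\sqrt N$.*

*(G2) For each $v$, let $\Gamma_v$ contain $v$ and contain each other vertex with probability $p$, all independently. With probability at least $1-1/N$, all diffuse $\lambda,\lambda'$ satisfy*

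$$\sum_v\lambda'(v)\big(\lambda(\Gamma_v)-p\lambda(V)\big)\le1/N.$$

*Proof.* See Appendix A.2. □

Fix such a graph for each $N$, and write $B(v,j)$ for its balls. A *short path* is a path with at most $N$ edges, possibly a single vertex. By (G1), short paths are geodesics, and two vertices are joined by at most one.

A *blind set* is a pair $F=(P,x)$, where $P$ is a short path and the vertex $x$, its *pole*, is at distance greater than $N$ from $P$. In inclusions we identify $F$ with $P\cup\{x\}$.

Call $A\subset V$ *aligned* if $|A|\ge3$ and $A$ lies in a blind set. The vertices of $A$ on the path of that blind set are exactly those within distance $N$ of another vertex of $A$. They span a short path $P(A)$. The path of every blind set containing $A$ contains $P(A)$, and $|A\setminus P(A)|\le1$.

We now use the secret-sharing construction of Ito, Saito and Nishizeki [23]. A *key* is an array $r=(r_{F,v})$ indexed by blind sets and vertices. Its entry $r_{F,v}$ lies in $\mathbb Z_2$ if $v$ is the pole of $F$, and in $\mathbb Z_2^V$ otherwise. Write $r_F=(r_{F,v})_{v\in V}$, and identify $\mathbb Z_2^V$ with the subsets of $V$. The *bit*, *report* and *share* of $v$ are

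$$y_v(r)=\sum_{F:\ \mathrm{pole}(F)=v}r_{F,v},\qquad H_v(r)=\sum_{F:\ \mathrm{pole}(F)\ne v}r_{F,v},\qquad s_v(r)=(r_F)_{F\not\ni v}.$$

A key is *admissible* if:

- (K1) all vertices with $y_v=1$ have the same report, denoted $H^*$;
- (K2) $v\in H_v$ whenever $y_v=0$;
- (K3) $\sum_{v:\,y_v=0}\lambda'(v)\big(\lambda(H_v)-p\lambda(V)\big)_+\le1/N$ for all diffuse $\lambda,\lambda'$.

Let $\mathcal X_N$ be the finite set of pairs $(v,s)$, where $s$ is a possible share of $v$. Let $\mathcal X$ be the disjoint union of these sets. A point $(v,s)\in\mathcal X_N$ is *genuine* for $r$ if $s=s_v(r)$, and *forged* otherwise.

The concept $c_r$ equals $+1$ at genuine points with $y_v(r)=1$, and $-1$ everywhere else in $\mathcal X$. Let $\mathcal C_N$ consist of the $c_r$ with $r$ admissible, and put $\mathcal C=\bigcup_N\mathcal C_N$.

**Lemma 4.3.** *Suppose that two keys $r,r'$ give the same shares to all vertices of $A$.*

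*(i) We have $r_F=r'_F$ for every blind set $F\not\supset A$. In particular, $r=r'$ if $A$ lies in no blind set.*

*(ii) If $A$ is aligned, the keys give the same share and bit to each $v\in P(A)$.*

*(iii) If $v$ is the pole of every blind set containing $A$, then $H_v(r)=H_v(r')$.*

*Proof.* If $u\in A\setminus F$, then $r_F$ is part of the share of $u$, which gives (i). In (ii), every blind set containing $A$ has $v$ on its path, so it contributes to neither $s_v$ nor $y_v$. In (iii), no blind set containing $A$ contributes to $H_v$. □

**Proposition 4.4 (Lower bound).** *For every $T$, every $b>0$ and every learner, the supremum of the stationary risk over $\mathcal C$ and the Markov chains of Theorem 4.1 is at least $\varepsilon^*$.*

*Proof.* See Appendix A.2. □

### 4.2 A learner that attains the bound

The learner must handle every process in $\mathcal M(a)$, including those that stay in one region of the graph or produce forged points. It first tests whether the positive examples drift along their path, and it consults reports only if they do.

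Its parameters are $\eta>0$ and integers $n,N_0$, with $T\ge3n$. Let $S_1$ and $S_2$ be the examples at times $1,\dots,n$ and $2n+1,\dots,3n$, and let $S$ comprise both. Let $A$ be the set of vertices of the positive examples in $S$. For $E\subset V$, let $\hat\nu_j^+(E)$ be the number of positive examples of $S_j$ with vertex in $E$, divided by $n$. Put $\hat\nu^+=(\hat\nu_1^++\hat\nu_2^+)/2$.

**Algorithm 2** A learner for $\mathcal C$

The *drift test* succeeds if the positive examples of $S$ lie in some $\mathcal X_N$ with $N\ge N_0$, the set $A$ is aligned, and some subpath $J$ of $P=P(A)$ satisfies $|\hat\nu_1^+(J)-\hat\nu_2^+(J)|>\eta$.

If the test fails, return the *cautious hypothesis*. It predicts $+1$ exactly where every concept consistent with all $T$ examples does.

If the test succeeds, predict $-1$ outside $\mathcal X_N$. At $z=(v,s)\in\mathcal X_N$, use the first rule that gives an answer.

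1. If $z$ occurs in $S$, return its label.
2. If no key makes $z$ and all positive examples of $S$ genuine, return $-1$.
3. Return $-1$ if some key $r'$ with $y_v(r')=0$ makes $z$ genuine, and the vertices of the $r'$-genuine points of $S\cup\{z\}$ lie in no blind set.
4. If $A\cup\{v\}$ lies in no blind set, return $+1$.
5. Take a key $r'$ that makes $z$ and all positive examples of $S$ genuine, and put $H=H_v(r')$. Return $+1$ if $v\notin H$ or $\hat\nu^+(P\cap H)>p\,\hat\nu^+(P)+\eta$.
6. Return $+1$ with probability $\varepsilon^*$, and $-1$ otherwise.

### 4.3 Analysis

Fix $a$ and $\eta$. Consider a target $c_r\in\mathcal C_N$ and a process in $\mathcal M(a)$. Let $\nu(v)$ be the stationary probability of the genuine point at $v$, and let $\hat\nu_1,\hat\nu_2,\hat\nu$ be its frequencies in $S_1,S_2,S$. A superscript $+$ denotes restriction to $V^+=\{v:y_v=1\}$.

Call a nonnegative random variable $\xi$ *negligible* if

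$$\lim_{n\to\infty}\ \limsup_{N\to\infty}\ \sup_{c_r\in\mathcal C_N,\ X\in\mathcal M(a)}\mathbb E\xi=0.$$

An event is negligible if its indicator is, and $\xi$ is negligible *on* an event if its product with the indicator is negligible. For example, $n/K$ and $a(n)$ are negligible.

The analysis turns on the deterministic set

$$W=\{v:\nu(B(v,2N))>1/K\}.$$

For every short path $J$,

$$J\not\subset W\quad\Longrightarrow\quad\nu(J)\le\nu(B(w,N))\le1/K\ \text{ for all }w\in J.\tag{4.1}$$

Inside $W$, the frequencies of paths converge uniformly.

**Lemma 4.5.** *For each deterministic $E\subset W$ and $j=1,2$, the maximum over short paths $J$ of $|\hat\nu_j(J\cap E)-\nu(J\cap E)|$ is negligible, uniformly in $E$.*

If the sampled path leaves $W$, then $W$ can be ignored.

**Lemma 4.6.** *Let $E=V^+$ or $E=V$, and put $A_E=\{v\in E:\hat\nu(v)>0\}$. On the event that $A_E$ is aligned and $P_E=P(A_E)\not\subset W$, the following are negligible:*

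$$\hat\nu(E\cap P_E\cap W),\qquad\hat\nu\big(E\setminus(P_E\cup W)\big),\qquad\nu\big((E\cap W)\setminus A_E\big).$$

The third lemma shows that the drift test detects this case. Without drift, the two distant blocks could agree on a random vertex, which strong mixing forbids.

**Lemma 4.7.** *The following event is negligible: $A$ is aligned, $P\not\subset W$, $\hat\nu^+(P)>4\eta$, and $|\hat\nu_1^+(J)-\hat\nu_2^+(J)|\le\eta$ for every subpath $J$ of $P$.*

**Proposition 4.8 (Upper bound).** *For every rate $a$ and every $\eta>0$, there are $n,N_0,T$ such that Algorithm 2 has stationary risk at most $\varepsilon^*+6\eta$ for all $c\in\mathcal C$ and $X\in\mathcal M(a)$.*

*Proof.* See Appendix A.3 for the three lemmas and the proposition. □

*Proof of Theorem 4.1.* For the Markov chains in the statement, the Markov property and the spectral bound show that functions of the past and of the future at lag $k$ have correlation at most $b^k$. These chains therefore belong to $\mathcal M(a)$ when $a(k)\ge b^k$. Combine Propositions 4.4 and 4.8. □

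## 5 Conclusion and Future Work

For noiseless binary labels, the equivalence of weak and strong learnability survives strong mixing when the task is to predict the next observation. For the stationary risk it fails at every accuracy, at all rates no faster than geometric. Hence the β-mixing assumption behind boosting for that risk cannot in general be replaced by α-mixing.

Several questions remain. The exponent $\kappa$ is small, and our sample size is not polynomial in $1/\gamma$. We do not know whether this loss is necessary. The classes of Section 4 are built for the purpose, and it would be useful to identify broad conditions on a class that exclude their behaviour. Finally, our results do not cover noisy labels, quantile losses or the locally stationary processes of [2].

## A Proofs of main results

### A.1 Analysis of the booster

Attach to each time of the thinned series an independent seed, which supplies the random choices made at that time in all rounds. The series with its seeds has coefficients at most $\min(\delta,a(k))$.

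By induction, $w_m(t)$ depends only on data and seeds at times in $(t-R^m,t]$. More precisely, with $L=R^m$, the variable $w_{m+1}(t)$ depends only on times in $(t-(2n_0+2)L,\,t]$. Indeed, its earliest block starts after $t-(2n_0+1)L$, and the weights there look back fewer than $L$ steps. All sampled blocks end before $t$, so $f_{m+1}(t)$ does not use $Y_t$.

Since $2\tau R^M\le T$, the algorithm uses only available data. It makes at most $2MR^M\le\sqrt T\log T$ calls.

*Proof of Lemma 3.2.* The case $m=0$ is trivial. Suppose that $m\ge1$ and that the claim holds for $m-1$. Put $L=R^{m-1}$, and let $V_i$ be the average of $w_m$ over $[iL,(i+1)L)$. Then $\bar w_m=R^{-1}\sum_{i=0}^{R-1}V_i$. Since $e^{-\gamma}\le w_m/w_{m-1}\le e^\gamma$,

$$\mathbb EV_i^2\le e^{2\gamma}(1+\gamma^2)\zeta_{m-1}^2\le e^{4\gamma}(1+\gamma^2)\zeta_m^2\le10\zeta_m^2.$$

This bounds the covariance of each of the at most $(4n_0+5)R$ pairs with $|i-j|\le2n_0+2$.

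Any other pair depends on disjoint time intervals. As $0\le V_i\le e^{\gamma m}$ and $\zeta_m\ge e^{-\gamma m}$, inequality (2.1) bounds its covariance by $\delta e^{4\gamma m}\zeta_m^2$. Therefore

$$\frac{\operatorname{Var}(\bar w_m)}{\zeta_m^2}\le\frac{10(4n_0+5)}R+\delta e^{4\gamma m}\le\gamma^2.\qquad\square$$

*Proof of Lemma 3.3.* Put $L=R^m$ and $B_i=[2iL,(2i+1)L)$ for all $i\in\mathbb Z$. Using independent coins, draw $t_i\in B_i$ with probability proportional to $w_m$.

The sequence $(X_{t_i})_i$ is stationary and is labelled by $c$. Its $i$th term depends only on its own coin and on times in $((2i-1)L,(2i+1)L)$. Its past and its future at lag $k$ are thus separated by at least $(2k-2)L+2\ge k$ steps. Its coefficients are consequently at most $\min(\delta,a(k))$, so the guarantee of WeakLearn applies to it.

Let $h$ be the hypothesis trained at times $t_{-n_0},\dots,t_{-1}$, and put

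$$G=\frac{\sum_{t\in B_0}w_m(t)Y_th(X_t)}{\sum_{t\in B_0}w_m(t)}\in[-1,1].$$

Averaging over $t_0$ gives $\mathbb EG=\mathbb E[Y_{t_0}h(X_{t_0})]\ge2\gamma$. In the algorithm, the position of $t$ within its block is uniform. Stationarity and Lemma 3.2 therefore give

$$\mathbb E[w_m(t)Y_th_{m+1}(t)]=\mathbb E[\bar w_mG]\ge2\gamma\zeta_m-\mathbb E|\bar w_m-\zeta_m|\ge\gamma\zeta_m.$$

For $x=\pm1$ we have $e^{-\gamma x}=\cosh\gamma-x\sinh\gamma$. Hence

$$\zeta_{m+1}\le(\cosh\gamma-\gamma\sinh\gamma)\zeta_m\le(1-\gamma^2/2)\zeta_m.\qquad\square$$

*Proof of Theorem 3.1.* Let $m$ be the first index in $\{0,\dots,M\}$ with $\delta e^{4\gamma m}>\gamma^2/2$, or $M$ if there is none. By Lemma 3.3, expert $m$ has error at most $\zeta_m\le e^{-m\gamma^2/2}$. If such a first index exists, then

$$e^{-m\gamma^2/2}\le(2\delta/\gamma^2)^{\gamma/8}\le2\delta^{\gamma/8}.$$

In either case, some expert has error at most $e^{-M\gamma^2/2}+2\delta^{\gamma/8}$.

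On any sequence of $\Lambda$ rounds, exponential weights with $M+1$ experts has expected regret at most $\sqrt{\Lambda\log(M+1)/2}$ [8, Theorem 2.2]. By stationarity and the uniform starting time, the error of step 4 equals the expected average error over a run of length $\Lambda=R^M$. It exceeds the error of the best expert by at most

$$\sqrt{\log(M+1)/(2R^M)}\le(2/R)^{M/2}\le e^{-M\gamma^2/2}.$$

Finally, $2e^{-M\gamma^2/2}\le2e^{1/8}T^{-\kappa}\le3T^{-\kappa}$. □

### A.2 The graphs and the lower bound

*Proof of Lemma 4.2.* Choose $D\ge N$ such that $D-1$ is a prime congruent to $1$ modulo $4$. Lubotzky, Phillips and Sarnak [19] give arbitrarily large connected non-bipartite $D$-regular graphs with girth at least $\frac23\log_{D-1}|V|$ and nontrivial adjacency eigenvalues of modulus at most $2\sqrt{D-1}$. Put $K=\lceil\log^2|V|\rceil$. Then (G1) and $K\ge2N$ hold once $|V|$ is large.

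The expression in (G2) is bilinear. The extreme diffuse measures are $K^{-1}\mathbf 1_U$ with $|U|\le K$, so it suffices to show that

$$\sum_{v\in U'}\sum_{u\in U}\big(\mathbf 1\{u\in\Gamma_v\}-p\big)\le K^2/N\qquad\text{whenever }|U|,|U'|\le K.$$

The diagonal terms contribute at most $K\le K^2/(2N)$. The other terms are independent and centred. By Hoeffding's inequality and a union bound, the failure probability is at most $(|V|+1)^{2K}\exp(-K^2/(2N^2))$. This tends to zero as $|V|\to\infty$. □

*Proof of Proposition 4.4.* Take $N>2T$ with $2/\sqrt N\le b$. Draw the following independently:

- bits $y_v$ with $\mathbb P(y_v=1)=1-\varepsilon^*$;
- a set $H^*$ containing each vertex independently with probability $p$;
- the sets $\Gamma_v$ of (G2).

Set $H_v=H^*$ if $y_v=1$, and $H_v=\Gamma_v$ otherwise. Draw $r$ uniformly among the keys with these bits and reports. Conditions (K1) and (K2) always hold. Condition (K3) follows from the event in (G2), by restricting $\lambda'$ to the vertices that contribute positively. Thus $r$ is admissible with probability at least $1-1/N$.

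Let $(u_t)$ be an independent stationary simple random walk, and put $X_t=(u_t,s_{u_t}(r))$. For each $r$ this is a Markov chain of the required kind. The test point is genuine, with an independent uniform vertex $v$.

The first $T$ vertices include a backtracking step with probability at most $T/N$. The vertex $v$ lies within distance $N$ of one of them with probability at most $TD^{N+1}/|V|\le T/N$. Condition on a walk and a test vertex for which neither happens. Then $F=(\{u_1,\dots,u_T\},v)$ is a blind set.

No observed share contains $r_F$. This coordinate supplies one summand of $y_v$ and one summand of each $H_u$ with $u\ne v$. Distinct bits and reports use disjoint entries of the key. Moreover, when one term is deleted from a uniform tuple with prescribed sum, the remaining terms are uniform whatever that sum is. The labelled sample and the test point can therefore be simulated from $(y_u)_{u\ne v}$ and $H_v$.

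The bits $(y_u)_{u\ne v}$ are independent of $(y_v,H_v)$. For every set $H\ni v$,

$$\mathbb P(y_v=1,H_v=H)=(1-\varepsilon^*)p\,\mathbb P(\Gamma_v=H)=\varepsilon^*\mathbb P(\Gamma_v=H)=\mathbb P(y_v=0,H_v=H).$$

Summing over these sets shows that every prediction errs with conditional probability at least $\varepsilon^*$. Some admissible key thus gives risk at least $\varepsilon^*(1-2T/N)-1/N$. Let $N\to\infty$. □

### A.3 The upper bound

Lemma 2.3 shows that empirical deviations are negligible uniformly over the intervals of any deterministic ordering of a subset of $V$. This covers a fixed set, all singletons, and any fixed family of disjoint sets. We use these cases repeatedly.

*Proof of Lemma 4.5.* We first split $W$ into separated clusters by the ball-growing method [3, 17]. Choose a maximal set $v_1,\dots,v_k\in W$ with pairwise distances greater than $4N$. Their balls of radius $2N$ are disjoint, so $k<K$. Their balls of radius $4N$ cover $W$.

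Start with $V_1=V$. At stage $i$, the numbers

$$m_l=1/K+\nu\big(V_i\cap B(v_i,(4+l)N)\big),\qquad l\ge0,$$

lie in $[1/K,2]$. Hence $m_{l+1}\le(1+1/N)m_l$ for some $l\le2N\log(2K)$. For this $l$, define

$$Q_i=V_i\cap B(v_i,(4+l)N),\qquad V_{i+1}=V_i\setminus B(v_i,(5+l)N).$$

Let $\Sigma$ consist of the removed vertices that belong to no cluster $Q_i$. Then

$$W\subset\Sigma\cup\bigcup_iQ_i,\qquad\nu(\Sigma)\le\sum_i\frac{1/K+\nu(Q_i)}N\le\frac2N.$$

In particular, $\nu(\Sigma)+\hat\nu_j(\Sigma)$ is negligible. Distinct clusters are more than $N$ apart, so a short path meets at most one. It remains to bound the largest deviation on a set $J\cap Q_i\cap E$.

Fix $\theta\in(0,1)$. For clusters of mass at most $\theta$, this deviation is at most $\theta+\max_i|\hat\nu_j(Q_i)-\nu(Q_i)|$, and the last term is negligible.

There are fewer than $1/\theta$ other clusters. For each of them, every short path meeting $Q_i$ lies in $B(v_i,(5+l)N)$, which induces a tree by (G1). Root this tree at $v_i$. Call a vertex heavy if it and its descendants carry more than $\theta$ of the measure $\nu|_{Q_i}$.

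The heavy vertices form a union of fewer than $1/\theta$ paths from the root. Deleting them leaves disjoint subtrees, each of $\nu|_{Q_i}$-mass at most $\theta$. Any path in the tree splits into at most two intervals of those root paths and at most two pieces lying in those subtrees. By Lemma 2.3, the largest deviation is at most $2\theta$ plus a sum of negligible terms, whose number is bounded in terms of $\theta$. Since $\theta$ is arbitrary, the lemma follows. □

*Proof of Lemma 4.6.* The first quantity is negligible by Lemma 4.5 and (4.1).

Put $O=A_E\setminus P_E$, which has at most one vertex. The second quantity equals $\hat\nu(O\setminus W)$. Every vertex outside $W$ has mass at most $1/K$, so uniform convergence over singletons applies.

For the third, convergence on the fixed set $E\cap W$ and on singletons gives, up to a negligible term,

$$\nu\big((E\cap W)\setminus A_E\big)\le\nu\big((E\cap W)\setminus O\big)\le\hat\nu\big((E\cap W)\setminus O\big)=\hat\nu(E\cap P_E\cap W).\qquad\square$$

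*Proof of Lemma 4.7.* Let $A_j$ be the set of vertices of the positive examples in $S_j$. If it is aligned, put $I_j=P(A_j)$. Let $d_j$ be the least number of edges in a subpath of $I_j$ with $\hat\nu_j^+$-mass at least $2\eta$. Set $d_j=N+1$ if this is undefined. These objects depend only on $S_j$.

On the event in the statement, $\hat\nu_j^+(P)>3\eta$ for both $j$. By (4.1) and convergence over singletons, we may discard a negligible event and assume that every vertex of $P$ has $\hat\nu_j$-mass at most $\eta$. Call the remaining event $\mathcal D$. On $\mathcal D$, each $A_j$ has at least three vertices in $P$, and $I_j$ is the subpath of $P$ that they span.

*Step 1: a deterministic scale.* Fix $\theta\in(0,1)$. Choose a set $\mathcal L$ of at most $1/\theta$ integer quantiles of $d_1$ so that every complementary open interval has probability at most $\theta$. By Lemma 2.4, $d_1$ and $d_2$ fall in the same such interval with probability at most $\theta+4a(n)$. Otherwise, some $\ell\in\mathcal L$ lies between them, endpoints included. Let $\mathcal D_\ell$ be the part of $\mathcal D$ on which this holds for a given $\ell$.

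*Step 2: each block selects a vertex.* Fix $\ell$. Following Broder's min-wise sampling [6], draw a uniformly random ordering of $V$, common to both blocks. Independently choose a uniform time in each block.

If $I_j$ is defined and the chosen example is positive with vertex $u_j\in I_j$, let $U_j$ be the first vertex in the ordering of the set

$$M_j=I_j\cap B(u_j,2\ell).$$

Leave $U_j$ undefined in all other cases, and also when this first vertex $w$ has $\nu(B(w,N))>1/K$.

The event $U_1=w$ requires a genuine example in $B(w,N)$ at the chosen time. Conditionally on the ordering and the two times, it therefore has probability at most $1/K$. Lemma 2.4 gives

$$\mathbb P(U_1,U_2\text{ are defined and equal})\le1/K+4a(n).\tag{A.1}$$

*Step 3: on $\mathcal D_\ell$ the selections often agree.* By symmetry, suppose that $d_1\le\ell\le d_2$. There is a subpath $J\subset I_1$ with at most $\ell$ edges and $\hat\nu_1^+(J)\ge2\eta$. It follows that $\hat\nu_2^+(J)\ge\eta$. In particular, $J$ meets the path $I=I_1\cap I_2$ at some vertex $w$. Also,

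$$\hat\nu_2^+(I)=\hat\nu_2^+(I_1)\ge\hat\nu_1^+(I_1)-\eta\ge2\eta.$$

Thus $I$ has at least $d_2\ge\ell$ edges, and at least $\ell+1$ of its vertices lie within distance $\ell$ of $w$.

Given the sample, with probability at least $2\eta^2$ both chosen examples are positive with vertices in $J$. In that case $|M_1\cap M_2|\ge\ell+1$ and $|M_1\cup M_2|\le5\ell+1$. The two first vertices then coincide with probability at least $1/5$. They lie on $P\not\subset W$, so by (4.1) the $U_j$ are defined.

Comparing with (A.1) and summing over $\mathcal L$ yields

$$\mathbb P(\mathcal D)\le\theta+4a(n)+\frac{5}{2\eta^2\theta}\Big(\frac1K+4a(n)\Big).$$

Let $N\to\infty$, then $n\to\infty$, and then $\theta\to0$. □

*Proof of Proposition 4.8.* First let the target belong to $\mathcal C_N$ with $N\ge N_0$. The bounds below do not depend on $N_0$ or on $T\ge3n$.

*The drift test fails.* The cautious hypothesis has no false positives and is correct on sampled points. If $A$ lies in no blind set, it equals the target by Lemma 4.3(i). If $|A|\le2$, its error is at most $\nu^+(V)-\nu^+(A)$. This is negligible because $\hat\nu^+(V)=\hat\nu^+(A)$.

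If $A$ is aligned, there are three cases.

- If $P\subset W$, Lemma 4.3(ii) bounds the error by $\nu^+(V)-\nu^+(P)-\nu^+(A\setminus P)$. The empirical version of this expression is zero, so it is negligible by Lemmas 2.3 and 4.5.
- If $\hat\nu^+(P)\le4\eta$, the error is at most $\nu^+(V)-\nu^+(A\setminus P)$. This is at most $4\eta$ plus a negligible term.
- The remaining case is a negligible event by Lemma 4.7.

Failure of the test thus contributes at most $4\eta$ to the risk, up to negligible terms.

*The drift test succeeds.* By Lemma 4.5, success with $P\subset W$ is negligible. We work on the event that the test succeeds and $P\not\subset W$. Let $z=(v,s)$ be the independent test point. We may assume that $z\in\mathcal X_N$ and that $z$ does not occur in $S$, since otherwise the prediction is correct.

For each forged point $z'=(v',s')$, fix a blind set $F(z')\not\ni v'$ at which $s'$ disagrees with $r$. By Lemma 4.3(i), if a key $r'$ makes $z'$ genuine, then

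$$s_u(r')=s_u(r)\quad\Longrightarrow\quad u\in F(z').\tag{A.2}$$

*Forged test points.* If a forged $z$ is not rejected by rule 2, then $A\subset F(z)$ by (A.2). The path of $F(z)$ then contains $P$, so it has mass at most $1/K$ by (4.1). Yet it carries a genuine example of $S$. For each fixed $z$ this has probability at most $2n/K$, which is negligible.

*Typical genuine points.* Call a genuine $z$ *typical* if:

- $v\notin W$;
- no genuine example of $S$ has its vertex in $B(v,2N)$;
- $v\notin F(z')$ for every forged $z'$ in $S$.

Given $v\notin W$, the second condition fails with probability at most $2n/K$. Every blind set satisfies $\nu(F\setminus W)\le2/K$. Hence the probability that $z$ is genuine, has $v\notin W$ and is not typical is at most $6n/K$.

For typical $z$, the vertex $v$ is the pole of every blind set containing $A\cup\{v\}$. By Lemma 4.3(iii), rule 5 therefore reads the true report $H=H_v(r)$.

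By Lemma 4.6, replacing $P$ by $V\setminus W$ changes $\hat\nu^+(P\cap H)$ by a negligible amount, uniformly in $H$. Since $z$ is independent of $S$, we may then apply Lemma 2.3 for each fixed $v$. It follows that

$$\Big|\big[\hat\nu^+(P\cap H_v)-p\hat\nu^+(P)\big]-\big[\nu^+(H_v\setminus W)-p\nu^+(V\setminus W)\big]\Big|\tag{A.3}$$

is negligible. The same holds with the fixed set $H^*$ in place of $H_v$.

*Positive test points.* By Lemma 4.6 with $E=V^+$, the case $v\in W$ is negligible. We may therefore assume that $z$ is typical. Rule 2 does not apply, because of the key $r$.

Rule 3 does not apply either. Suppose that $r'$ witnessed it. If a forged example $z'$ of $S$ were genuine for $r'$, then (A.2) would give $v\in F(z')$, contrary to typicality. So all $r'$-genuine points of $S\cup\{z\}$ are genuine for $r$. Lemma 4.3(i) then gives $r'=r$, contradicting $y_v(r')=0$.

An error can thus occur only at rule 6. Reaching that rule requires $v\in H^*\setminus W$ and $\hat\nu^+(P\cap H^*)\le p\hat\nu^+(P)+\eta$. The latter condition depends only on $S$. By (A.3), it implies $\nu^+(H^*\setminus W)\le p\nu^+(V)+\eta$ up to a negligible term. Since $(1-\varepsilon^*)p=\varepsilon^*$, positive points contribute at most $\varepsilon^*\nu^+(V)+\eta$, up to negligible terms.

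*Genuine negative test points.* Rule 3, with $r'=r$, answers correctly unless $A_V\cup\{v\}$ lies in a blind set. In that case $A_V$ is aligned and $P(A_V)\supset P$ is not contained in $W$. By Lemma 4.6 with $E=V$, we may again assume that $z$ is typical.

Rule 4 does not apply, and $v\in H_v$ by (K2). The restrictions of $\nu^+$ and $\nu$ to $V\setminus W$ are diffuse, so (K3) gives

$$\sum_{v\notin W:\ y_v=0}\nu(v)\big(\nu^+(H_v\setminus W)-p\nu^+(V\setminus W)\big)_+\le1/N.$$

Together with (A.3) and Markov's inequality, this shows that an error at rule 5 is negligible. Rule 6 contributes at most $\varepsilon^*\nu(V\setminus V^+)$.

*Choice of parameters.* Adding the contributions bounds the risk by $\varepsilon^*+5\eta$ plus a negligible term. Choose $n$, and then $N_0$, so that this term is at most $\eta$ for all $N\ge N_0$.

For targets with $N<N_0$, the algorithm returns the cautious hypothesis. Its error is at most the mass of the unseen positive points. By Lemma 2.3, this has expectation at most $|V|\,\omega(T)$. Only finitely many graphs are involved, so a large $T$ makes it at most $\eta$. □

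### A.4 Consequences for forecasting

*Proof of Corollary 3.5.* Let WeakLearn have parameters $n_0,\gamma$ on $\mathcal M(a)$. Put

$$q=\gamma/(2n_0),\qquad\delta_0=\inf_{k\ge1}a(k)(1-q)^{-k}>0.$$

Let $X$ be any stationary process with $\alpha_X(1)\le\delta_0$. Mark times independently with probability $q$. Form a stationary process $\tilde X$ by switching to a fresh independent copy of $X$ at each mark.

Given the marks, the past of $\tilde X$ up to time $0$ and its future from time $k$ are independent if $(0,k]$ contains a mark. Otherwise they share one copy of $X$, and their dependence coefficient is at most $\delta_0$. Their two conditional laws depend on disjoint sets of marks. Hence $\alpha_{\tilde X}(k)\le(1-q)^k\delta_0\le a(k)$.

Windows of $n_0+1$ terms of $X$ and $\tilde X$ differ by at most $n_0q=\gamma/2$ in total variation. Thus WeakLearn has edge $\gamma/2$ on every stationary process whose first coefficient is at most $\delta_0$.

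The proof of Theorem 3.1 invokes WeakLearn only on sequences whose first coefficient is at most $\alpha_X(\tau)$. Its bound therefore holds on $\mathcal M(a')$, with $\gamma/2$ in place of $\gamma$, as soon as $a'(\tau)\le\delta_0$. □

*Proof of Proposition 3.6.* For thresholds, predict $+1$ exactly when the input is at least the smallest positive example seen, taken to be $+\infty$ if there is none. By stationarity, the risk is nonincreasing in the sample size. Every mistake at times $n+1,\dots,2n$ falls in one interval that contains none of the first $n$ inputs. Applying Lemma 2.3 to both halves shows that the risk tends to zero uniformly.

For the second claim, use the graphs of Lemma 4.2 with simpler keys. A key has one bit $r_F$ for each pair $F=(P,x)$, where $P$ is a short path and $x$ is one of its endpoints. Put

$$y_v=\sum_{F:\,x=v}r_F,\qquad s_v=(r_F)_{F:\,v\notin P}.$$

Define $c_r$ as before, allowing all keys and all $N$.

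Suppose that four points are shattered. They are all positive for some key $r$, so their vertices are distinct. Another key leaves exactly three of them positive. These three vertices lie on the path of a pair at which the two keys differ; call them $u,v,w$ in path order.

A key that leaves the points at $u$ and $w$ positive can differ from $r$ only at pairs whose paths contain both. Such paths have $v$ in their interior, so the share and bit of $v$ are unchanged. The point at $v$ stays positive, a contradiction. Hence the VC dimension is at most $3$.

Finally, take a uniform key and the genuine points along a stationary random walk, with $N>T$ large enough that the process lies in $\mathcal M(a)$. With probability at least $1-T/N$, the vertices $u_1,\dots,u_{T+1}$ are distinct and form a short path $P$. Flipping $r_{(P,u_{T+1})}$ then changes $Y_{T+1}$ and nothing that the forecaster observes. The risk is at least $(1-T/N)/2$, which tends to $1/2$ as $N\to\infty$. □
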